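# Sample Complexity for Proper Learning of Recurrent Perceptrons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recurrent perceptron of order $n$ is a linear classifier on $\mathbb R^k$ whose weights obey a linear recurrence of order $n$. We study distribution-free learning of such classifiers when the learner must itself return a recurrent perceptron. For $k\ge 3n$, $\varepsilon\le 1/8$ and $\delta\le 1/100$, the sample complexity is shown to be $\Theta\big(\frac1\varepsilon(n\ln\frac{k}{n\varepsilon}+\ln\frac1\delta)\big)$, even if the learner may use any order up to $k/3$. For fixed $2n<k\le 3n$, fixed $\delta\le1/2$, and learners of order $n$, it is asymptotic to $\lfloor\frac{k-1}2\rfloor\frac1\varepsilon\ln\frac1\varepsilon$ as $\varepsilon\to0$. For each fixed $k>2n$ and $\delta\le 1/2$, and all small enough $\varepsilon$, imposing a recurrence of the correct order costs more samples than ignoring it.

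## 1 Introduction

A perceptron classifies a pattern $x\in\mathbb R^k$ by the sign of an inner product $\langle c,x\rangle$. Prior knowledge about the weight vector $c$ is usually exploited by fitting only vectors that conform to it. This lowers the VC dimension, and with it the standard estimate of the number of training samples needed. We show that for a classical constraint from signal processing the actual number of samples can move in the opposite direction, and we compute by how much.

### Recurrent Perceptrons and Their Identifiers

Suppose that $c$ is the impulse response of a linear filter of order $n$. Dasgupta and Sontag [7] proved that the resulting *recurrent perceptrons* have VC dimension between constant multiples of $n\ln(k/n)$ and $n\ln k$, for $k\ge 2n$. Nonlinear recurrent networks were treated later in [10].

The quantity that motivates [7] is the sample complexity: the least number of samples from which an *identifier* reaches error $\varepsilon$ with confidence $1-\delta$. Identifiers there take their values in the class being learned. In current terminology, they are *proper*.

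The VC dimension $\nu$ determines this quantity only up to a factor $\ln(1/\varepsilon)$. For fixed $\delta$, the general upper bound [3] has order $(\nu/\varepsilon)\ln(1/\varepsilon)$, and the general lower bound [8] has order $\nu/\varepsilon$. Two later results suggest that the logarithm might be removable. Hanneke [9] removed it for every class, by a majority vote which need not belong to the class. Bousquet, Hanneke, Moran and Zhivotovskiy [4] removed it for proper learning of halfspaces: the support vector machine needs only $O((k+\ln(1/\delta))/\varepsilon)$ samples.

We prove that for recurrent perceptrons with $k>2n$ the logarithm cannot be removed. When $k\ge3n$, its coefficient has order $n$, rather than $\nu$. When $2n<k\le3n$, we find the coefficient exactly. In this range the *best* proper identifier needs, to first order as $\varepsilon\to0$, as many samples as the *worst* rule that returns a consistent perceptron without regard to the recurrence.

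### Proper Learning and VC Dimension

The closest earlier work is [4]. Its Theorem 10 shows that a class with infinite "hollow star number" needs $\Omega(\frac1\varepsilon\ln\frac1\varepsilon)$ samples for proper learning, along a sequence of values of $\varepsilon$. That bound has no dimension factor. Its Theorem 11 obtains the factor $\nu$ for classes constructed for the purpose. Both proofs build on an idea of Daniely and Shalev-Shwartz [6], in which the learner is forced to guess which inputs are absent from the support of the distribution. Section 3 uses the same idea. Our main work lies in the geometric constructions of Sections 4 and 5, which force many guesses at once within the given class.

Lower bounds for a badly chosen consistent hypothesis, as in [2], concern a different quantity and do not restrict the best identifier. The same holds for the study of uniform convergence for halfspaces in [12].

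Our upper bounds use established tools: Warren's theorem [14], the Clarkson–Shor bound [5], and double sampling with a long second sample, as in [11]. Related refinements for $\varepsilon$-nets are discussed in [13].

## 2 Definitions and Statements of Main Results

We write $[m]=\{1,\dots,m\}$, and we fix the input length $k$. For $1\le N\le k$, let $V_N$ be the set of *$N$-recursive* vectors $c\in\mathbb R^k$: those for which some real $r_1,\dots,r_N$ satisfy

$$c_j=\sum_{i=1}^N r_i\,c_{j-i},\qquad N<j\le k .$$

Each $V_N$ is closed under scaling, and $V_1\subseteq V_2\subseteq\dots\subseteq V_k=\mathbb R^k$. Put $\phi_c(x)=1$ if $\langle c,x\rangle>0$, and $\phi_c(x)=-1$ otherwise. Let

$$\mathcal F_N=\{\phi_c\mid c\in V_N\}.$$

Our $\mathcal F_n$ is the class $\mathcal F_{n,q}$ of [7], with $k=n+q$.

An *identifier of order $N$* maps finite labeled samples to members of $\mathcal F_N$. It may be randomized, and it need not be consistent with the sample. Given a distribution $P$ on $\mathbb R^k$ and a target $\phi$, the *error* of a hypothesis $h$ is $P\{h\ne\phi\}$.

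Fix the order $n\ge 1$ of the targets. For $N\ge n$, let $s_N(\varepsilon,\delta)$ be the least $s$ for which some identifier of order $N$ has the following property. For every $P$ and every $\phi\in\mathcal F_n$, given $s$ independent inputs from $P$ labeled by $\phi$, its error exceeds $\varepsilon$ with probability less than $\delta$. The sample complexity defined in [7] is $s_n(\varepsilon,\delta)$.

**Theorem 1** *There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $n\le N<k/2$, $0<\varepsilon\le1/8$ and $0<\delta\le1/100$, and put $\gamma=1-2N/k$. Then*

$$\boxed{\frac{\kappa_1}{\varepsilon}\Big(n\ln\frac kn+\gamma\, n\ln\frac1\varepsilon+\ln\frac1\delta\Big)\le s_N(\varepsilon,\delta)\le\frac{\kappa_2}{\varepsilon}\Big(n\ln\frac kn+n\ln\frac1\varepsilon+\ln\frac1\delta\Big)}$$

**Theorem 2** *Fix $n$, $k>2n$ and $0<\delta\le1/2$, and put*

$$d_-=\Big\lfloor\frac{\min\{k,3n\}-1}{2}\Big\rfloor,\qquad d_+=\min\Big\{\Big\lfloor\frac{k-1}2\Big\rfloor,\;2n-1\Big\}.$$

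*Then, as $\varepsilon\to0$,*

$$d_-\ln\frac1\varepsilon-O\Big(\ln\ln\frac1\varepsilon\Big)\le\varepsilon\,s_n(\varepsilon,\delta)\le d_+\ln\frac1\varepsilon+O\Big(\ln\ln\frac1\varepsilon\Big).$$

*In particular,*

$$\boxed{s_n(\varepsilon,\delta)\sim\Big\lfloor\frac{k-1}{2}\Big\rfloor\,\frac1\varepsilon\ln\frac1\varepsilon\qquad\text{if }\ 2n<k\le3n}$$

*Moreover, $\frac1\varepsilon\big(\lfloor\frac{k-1}2\rfloor\ln\frac1\varepsilon+O(\ln\ln\frac1\varepsilon)\big)$ samples suffice for every rule that returns a consistent member of $\mathcal F_k$.*

We note some special cases. If $n\le N\le k/3$, then $\gamma\ge1/3$, and Theorem 1 determines $s_N$ up to an absolute constant in all parameters. This covers the regime $k\gg n$ emphasized in [7]. It also shows that raising the order of the hypothesis from $n$ to $k/3$ saves at most a constant factor. If $n=1$, Theorem 2 gives $s_1\sim\frac1\varepsilon\ln\frac1\varepsilon$ for every $k\ge3$. If $k=2n+1$, the set $V_n$ has codimension one, and yet the coefficient of the logarithm is already $n$.

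For every fixed $k>2n$ and $\delta\le1/2$, the ratio of $s_n$ to the sample size of the support vector machine tends to infinity as $\varepsilon\to0$.

Two gaps remain. For $k>3n$ and $n\ge2$, we determine the leading constant in general only within the factor $d_+/d_-\le3/2$. We also do not settle the dependence on $\gamma$ when it is small. For $N=n$ and $\varepsilon\le n^{-2}$, Remark 5.3 removes this dependence.

Section 3 gives a general criterion for lower bounds. Sections 4 and 5 apply it to obtain the lower bounds of Theorems 1 and 2, and Section 6 proves the upper bounds. The Appendix shows that $N<k/2$ is the exact condition for the logarithm to appear, when distributions give no mass to the target hyperplane.

## 3 An Abstract Result on Proper Learning

Let $\mathcal F$ (the targets) and $\mathcal H$ (the hypotheses) be classes of functions $\mathbb X\to\{-1,1\}$. For a measure $\mu$ on $\mathbb X$, write $\mu[h]=\mu\{x\mid h(x)=-1\}$.

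Let $d,m$ be positive integers, and let $0<\alpha,\beta\le1$. A *$(d,m,\alpha,\beta)$-trap* for $(\mathcal F,\mathcal H)$ consists of finitely supported probability measures $G$ and $\mu_{i,b}$, for $i\in[d]$ and $b\in[m]$, with two properties.

**(T1)** For each $a\in[m]^d$, some $\phi_a\in\mathcal F$ has $G[\phi_a]=0$, and $\mu_{i,b}[\phi_a]=0$ whenever $b\ne a_i$.

**(T2)** Each $h\in\mathcal H$ with $G[h]<\alpha$ satisfies $\displaystyle\sum_{i=1}^d\min\Big\{1,\sum_{b=1}^m\mu_{i,b}[h]\Big\}\ge\beta d$.

We call the inputs in the support of $G$ *guards*, and those in the supports of the $\mu_{i,b}$ *probes*. A hypothesis that accepts nearly all guards must reject some probes. To do so without making errors, it has to guess the coordinates of $a$.

**Theorem 3** *Suppose that such a trap exists. Let $0<\theta\le1/2$, and let $\varepsilon>0$ satisfy $\varepsilon<\alpha/2$ and $\varepsilon\le\beta/(4m)$. Suppose that an identifier with values in $\mathcal H$, using $s$ samples, has error at most $\varepsilon$ with probability at least $1/2$, for every distribution and every target in $\mathcal F$. Then*

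$$s\ge\frac{(1-\theta)\beta d}{\varepsilon}\,\ln\frac{\theta\beta m}{2}.$$

*Proof.* Put $p=\varepsilon/((1-\theta)\beta d)$, so that $dmp\le1/2$. For $a\in[m]^d$, use the target $\phi_a$ and the distribution

$$P_a=\big(1-d(m-1)p\big)\,G+p\sum_{i=1}^d\sum_{b\ne a_i}\mu_{i,b}.$$

By (T1) all labels are $+1$, so the error of $h$ is $P_a[h]$. Define

$$e_{i,b}(h)=\frac{\mu_{i,b}[h]}{\max\{1,\sum_{b'}\mu_{i,b'}[h]\}} .$$

If $P_a[h]\le\varepsilon$, then $G[h]\le2\varepsilon<\alpha$. Property (T2) then gives $\varepsilon\ge p\big(\beta d-\sum_ie_{i,a_i}(h)\big)$, that is, $\sum_ie_{i,a_i}(h)\ge\theta\beta d$. Hence, if $a$ is uniformly random and $h$ is the output of the identifier,

$$\mathrm E\sum_{i=1}^de_{i,a_i}(h)\ge\frac{\theta\beta d}2. \tag{1}$$

Now fix $i$ and all coordinates of $a$ other than $a_i$. The probability measure $Q=(P_a+p\mu_{i,a_i})/(1+p)$ does not depend on $a_i$, and $P_a\le(1+p)Q$. Let $\mathrm E_Q$ denote expectation when the identifier receives $s$ inputs from $Q$, all labeled $+1$. Averaging over $a_i$, we obtain

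$$\mathrm E\,e_{i,a_i}(h)\le\frac{(1+p)^s}{m}\,\mathrm E_Q\sum_{b}e_{i,b}(h)\le\frac{e^{ps}}m .$$

Comparison with (1) gives $e^{ps}\ge\theta\beta m/2$. ∎

## 4 Identifiers of Any Order Below $k/2$

Every linear form in $c$ equals $\langle c,x\rangle$ for a unique input $x$, so we may specify inputs by writing down linear forms. We say that $c$ *violates* a form if the value of the form at $c$ is at most $0$, that is, if $\phi_c(x)=-1$.

We also regard $c$ as a linear functional on polynomials of degree less than $k$, by setting $c(t^{j-1})=c_j$. Then $c\in V_N$ exactly when, for some monic $\chi$ of degree $N$, the functional vanishes on all multiples of $\chi$ of degree less than $k$. We write $\mathrm{ev}(\lambda)$ for evaluation at $\lambda$.

**Remark 4.1** Two classical facts follow from this description.

(a) Every sum $\sum_{i=1}^nw_i\,\mathrm{ev}(\lambda_i)$ with real $w_i,\lambda_i$ lies in $V_n$. Conversely, if $c\in V_n$ and its polynomial $\chi$ has distinct real roots $\lambda_i$, then $c$ is such a sum.

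(b) Let $K=\lceil k/2\rceil>N$ and $c\in V_N$. On polynomials of degree less than $K$, the bilinear form $(f,g)\mapsto c(fg)$ has the multiples of $\chi$ in its kernel. Its rank is therefore at most $N$. □

For the rest of this section, assume $n\le N<k/2$, and put

$$K=\lceil k/2\rceil,\qquad d=\lceil n/2\rceil,\qquad L=\lceil K/d\rceil .$$

Since $K\ge n+1\ge2d$, we can write $K=L_1+\dots+L_d$ with integers $2\le L_i\le L$. Note also that $L\le2K/d\le4k/n$ and $K-N\ge\gamma K$.

**Lemma 4.2** For every $m\ge1$, there is a $\big(d,\,m,\,\gamma/(64mL^3),\,\gamma/4\big)$-trap for $(\mathcal F_n,\mathcal F_N)$.

*Proof.* The guards will make a matrix of the form in Remark 4.1(b) nearly block diagonal. Its rank can then be small only if many of its $2\times2$ principal minors are relatively small, and the probes will detect such minors.

*The matrix.* Let $M=16^{L^2}$. Let $\eta>0$ be small, and put $\eta_i=\eta^{1/L_i}$. For $i\in[d]$ and $0\le l<L_i$, define

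$$g_i(t)=\prod_{i'\in[d],\,i'\ne i}\Big(\frac{t-i'}{i-i'}\Big)^{L_{i'}},\qquad f_{i,l}(t)=g_i(t)\Big(\frac{t-i}{\eta_i}\Big)^l .$$

The $K$ polynomials $f_{i,l}$ have degree less than $K$. Let $\Gamma(c)$ be the symmetric matrix with entries $c(f_{i,l}f_{i',l'})$. Its $i$th diagonal block has entries $y_{i,l+l'}$, where

$$y_{i,j}=c\Big(g_i(t)^2\Big(\frac{t-i}{\eta_i}\Big)^j\Big),\qquad0\le j\le2L_i-2 .$$

Put also $y_*=c_1/d$. All these quantities are linear forms in $c$.

*The inputs.* The *local guards* of block $i$ are

$$y_{i,0}-y_*/2, \tag{2}$$

$$y_{i,j}-4y_{i,j-1}\quad\text{and}\quad4M^my_{i,j-1}-y_{i,j}\qquad(1\le j\le2L_i-2), \tag{3}$$

$$y_{i,j+1}-\rho\,y_{i,j}+\tfrac12\rho^2y_{i,j-1}\qquad(1\le j\le2L_i-3), \tag{4}$$

where $\rho$ ranges over the $4mL^2$ powers of two in $[4,4M^m)$. Each block has at most $8mL^3$ local guards.

The *global guards* are the forms

$$\frac{y_*}{4K}+\sum_\omega\pm\,\Gamma_\omega,$$

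with all choices of signs. Here $\omega$ ranges over the positions above the diagonal that lie outside the diagonal blocks.

With probability $1/2$, the measure $G$ selects a global guard with independent uniform signs. Otherwise it selects a uniform block and then a uniform local guard of that block. The measure $\mu_{i,b}$ is uniform on the probes

$$y_{i,2l}-\tfrac12M^{b+1}y_{i,2l-1}+M^{2b}y_{i,2l-2}\qquad(1\le l<L_i). \tag{5}$$

*Verification of (T1).* For $a\in[m]^d$, take

$$c^a=\sum_{i=1}^d\mathrm{ev}\big(i+\eta_iM^{a_i}\big)\in V_n .$$

As $\eta\to0$, the value of $f_{i,l}$ at the $i$th evaluation point tends to $M^{a_il}$. Its value at each other point is $O(\eta^{1-l/L_i})$, which tends to $0$. Thus $y_*=1$, $y_{i,j}\to M^{a_ij}$, and the entries outside the blocks tend to $0$.

It follows that every guard has a positive limit. For (4), this is because $\lambda^2-\rho\lambda+\rho^2/2>0$ for all real $\lambda$. The probe (5), divided by $M^by_{i,2l-1}$, tends to

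$$M^{a_i-b}-M/2+M^{b-a_i},$$

which is positive for $b\ne a_i$. There are finitely many conditions, so (T1) holds for some $\eta>0$. We fix this $\eta$.

*Verification of (T2).* Let $c\in V_N$ satisfy $G[\phi_c]<\gamma/(64mL^3)$. Call a block *good* if $c$ violates none of its local guards. Each other block contributes at least $1/(16dmL^3)$ to $G[\phi_c]$. So fewer than $\gamma d/4$ blocks are not good.

A random global guard is violated with probability less than $1/4$. This implies

$$y_*>0\qquad\text{and}\qquad|\Gamma_\omega|<\frac{y_*}{4K}\ \text{ for all }\omega. \tag{6}$$

Indeed, a sum with uniform signs is nonpositive with probability at least $1/2$, which rules out $y_*\le0$. If some $|\Gamma_\omega|\ge y_*/(4K)$, then with probability at least $1/4$ that term is negative and the sum of the other signed terms is nonpositive. The guard is then violated.

Fix a good block $i$, and drop $i$ from the notation $y_{i,j}$. By (2), (3) and (6), all $y_j$ are positive and $4<y_j/y_{j-1}<4M^m$. Put

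$$\Delta_j=\frac{y_{j-1}y_{j+1}}{y_j^2}.$$

Let $r=y_j/y_{j-1}$, and apply (4) with the power of two $\rho\in(r/2,r]$. This gives $\Delta_jr>\rho\big(1-\rho/(2r)\big)\ge\rho/2$. Hence

$$\Delta_j>1/4\qquad(1\le j\le2L_i-3). \tag{7}$$

Call an index $l\in\{1,\dots,L_i-1\}$ *flat* if $\Delta_{2l-1}\le M/16$, and let $F_i$ be the number of flat indices. For a flat $l$, let $r=y_{2l-1}/y_{2l-2}$, and choose $b\in[m]$ with $4M^{b-1}\le r<4M^b$. The probe (5), divided by $M^by_{2l-1}$, equals

$$\Delta_{2l-1}\frac r{M^b}-\frac M2+\frac{M^b}r\le\frac M4-\frac M2+\frac M4=0 .$$

So each flat index yields a violated probe, and

$$\min\Big\{1,\sum_b\mu_{i,b}[\phi_c]\Big\}\ge F_i/L. \tag{8}$$

It remains to show that flat indices are numerous. In each good block, retain the index $0$ and the indices that are not flat. For retained indices $l<l'$ in the same block,

$$\frac{y_{2l}\,y_{2l'}}{y_{l+l'}^2}=\prod_{j=2l+1}^{2l'-1}\Delta_j^{\min\{j-2l,\;2l'-j\}}\ \ge\ \frac M{16}\,4^{-L^2}\ \ge\ 4L^2 . \tag{9}$$

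The equality is a telescoping identity. For the first inequality, the last factor is $\Delta_{2l'-1}>M/16$, the exponents sum to $(l'-l)^2\le L^2$, and (7) applies to the other factors.

Take the principal submatrix of $\Gamma(c)$ on all retained indices of all good blocks, and rescale it symmetrically to have unit diagonal. By (9), off-diagonal entries within a block have absolute value at most $1/(2L)$. The diagonal entries exceeded $y_*/2$ before rescaling, so by (6) entries between blocks have absolute value less than $1/(2K)$.

The rescaled matrix is thus strictly diagonally dominant, and hence nonsingular. Remark 4.1(b) gives $\sum_{i\text{ good}}(L_i-F_i)\le N$. Therefore

$$\sum_{i\text{ good}}\frac{F_i}L\ge\frac{K-N}L-\frac{\gamma d}4\ge\frac{\gamma d}4 .$$

Together with (8), this proves (T2). ∎

**Fact 4.3** ([3, 8]) Suppose that a class of VC dimension $\nu$ contains two functions which agree at one input and differ at another. For $\varepsilon\le1/8$ and $\delta\le1/100$, every identifier for it, proper or not, needs $\Omega\big((\nu+\ln(1/\delta))/\varepsilon\big)$ samples. The implied constant is absolute. □

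*Proof of the lower bound in Theorem 1.* By Theorem 1 of [7], the VC dimension of $\mathcal F_n$ is at least $\max\{n,\,n\lfloor\log_2\lfloor(k-1)/n\rfloor\rfloor\}$. Fact 4.3 therefore gives

$$n\ln\frac kn+\ln\frac1\delta=O(\varepsilon s_N). \tag{10}$$

Let $m=\lfloor\gamma/(129L^3\varepsilon)\rfloor$. If $m\ge1$, then Lemma 4.2 and Theorem 3, with $\theta=1/2$, give

$$\varepsilon s_N\ge\frac{\gamma n}{16}\,\ln\frac{\gamma^2}{4128\,L^3\varepsilon}.$$

If $m=0$, this inequality holds because its right side is negative. Now $L\le4k/n$, $k/n>2$ and $\gamma\ln(1/\gamma)\le1$. Hence

$$\gamma n\ln\frac1\varepsilon\le16\,\varepsilon s_N+O\Big(n\ln\frac kn\Big).$$

Combining this with (10) completes the proof. ∎

## 5 The Leading Constant

When $k=2n+1$, the rank condition forces just one flat index, whereas Theorem 2 calls for $n$ guesses. We will use *linear* inequalities to pass a single nonconvex constraint along a chain of coordinate pairs, so that every pair has to make a guess. The resulting polytope is in the spirit of the deformed products of polygons of Amenta and Ziegler [1].

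In the next two lemmas, $2n<k\le3n$ and $d=\lfloor(k-1)/2\rfloor$. We write points of $\mathbb R^{k-1}$ as

$$y=(u_1,z_1,\dots,u_d,z_d,\zeta),$$

where $\zeta$ is present only if $k$ is even. Call $y$ *parabolic* if $z_i=u_i^2$ for all $i$. Define the affine functions

$$D_{i,b}(y)=z_i-2bu_i+b^2=(u_i-b)^2+(z_i-u_i^2).$$

**Lemma 5.1** For every $m\ge1$, there are a bounded set $\Omega\subseteq\mathbb R^{k-1}$ defined by at most $8dm-1$ strict affine inequalities, parabolic points $y^a\in\Omega$ for $a\in[m]^d$, and a number $\tau_0>0$, such that:

(a) $D_{i,b}(y^a)>1/2$ for all $i\in[d]$ and $b\in[m]$ with $b\ne a_i$.

(b) If $y\in\Omega$ and $z_1\le u_1^2+\tau_0$, then for *every* $i\in[d]$ some $b\in[m]$ has $D_{i,b}(y)<1/2$.

*Proof.* Put $R=m+2$ and $\sigma_d=1/(6R^3)$. Put $\sigma_i=\sigma_{i+1}^4$ for $i<d$, and let $\tau_0=\sigma_1^3$. Starting from the auxiliary value $u_{d+1}=1$, define $y^a$ by

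$$u_i=a_i+\sigma_iu_{i+1},\qquad z_i=u_i^2,\qquad\zeta=0 .$$

By downward induction on $i$, these points satisfy

$$0<u_i-a_i<(m+1)\sigma_i<1/4. \tag{11}$$

Let $\Omega$ be defined by the following inequalities, for $i\in[d]$ and $b\in[m]$:

$$1<u_i<m+\tfrac12,\qquad0<z_i<R^2,\qquad|\zeta|<1, \tag{12}$$

$$z_i-u_i^2+\big(u_i-b-(m+1)\sigma_i\big)(u_i-b-1)>0, \tag{13}$$

$$|\sigma_iu_{i+1}-u_i+b|<2D_{i,b}\qquad(i<d), \tag{14}$$

$$\sigma_i^2z_{i+1}<D_{i,b}+\sigma_i^3\qquad(i<d). \tag{15}$$

The square in (13) cancels, and each absolute value stands for two affine inequalities. The total number is at most $4d+2+dm+3(d-1)m\le8dm-1$.

Consider the point $y^a$. It satisfies (12) by (11). It satisfies (13) because the two factors are both negative when $b\ge a_i$, and both positive when $b<a_i$. The left side of (14) equals $|b-a_i|$.

If $b=a_i$ and $i<d$, then $D_{i,b}=\sigma_i^2z_{i+1}>0$, so (14) and (15) hold. If $b\ne a_i$, then $D_{i,b}\ge\frac9{16}(b-a_i)^2$ by (11). This gives (a) and (14). It also gives (15), whose left side is less than $1/16$. Hence $y^a\in\Omega$.

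To prove (b), we show by induction on $i$ that $z_i-u_i^2\le\sigma_i^3$, and we find the required $b$ along the way. The case $i=1$ is the hypothesis. Assume the inequality for $i$, and write $\sigma=\sigma_i$ and $b_0=\lfloor u_i\rfloor\in[m]$.

Either $u_i\le b_0+(m+1)\sigma$, or $u_i$ lies between $b_0+(m+1)\sigma$ and $b_0+1$. In the second case, (13) shows that the product of its distances to these two endpoints is less than $\sigma^3$. The larger distance exceeds $3/8$, so the smaller is less than $\sigma$. In both cases some $b\in\{b_0,b_0+1\}$ satisfies $|u_i-b|\le R\sigma$, and $b\le m$ by (12).

Put $v=(u_i-b)/\sigma$. Then $|v|\le R$, and

$$D_{i,b}\le\sigma^2(v^2+\sigma)<1/2 .$$

If $i<d$, inequalities (14) and (15) now give

$$|u_{i+1}-v|<2\sigma(R^2+1),\qquad z_{i+1}<v^2+2\sigma .$$

Since $|u_{i+1}+v|\le2R$, it follows that

$$z_{i+1}-u_{i+1}^2<(4R^3+4R+2)\,\sigma\le6R^3\sigma_{i+1}^4\le\sigma_{i+1}^3 .$$

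This completes the induction. ∎

We next choose coordinates in which $V_n$ passes close to the points $y^a$ and supplies the constraint on the first pair. Norms in the next lemma are maximum norms.

**Lemma 5.2** Let $Y$ be a finite set of parabolic points, and let $R_0,\tau>0$. There is a linear map $\Psi:\mathbb R^k\to\mathbb R\times\mathbb R^{k-1}$ such that:

(a) For each $y\in Y$, some $c\in V_n$ has $\|\Psi c-(1,y)\|\le\tau$.

(b) If $c\in V_n$ and $\Psi c=(1,y)$ with $\|y\|\le R_0$, then $z_1\le u_1^2+\tau$.

*Proof.* Put $J=k-2n$, so that $1\le J\le n\le d$. By Hermite interpolation, each $c\in\mathbb R^k$ has a unique expression

$$c(f)=\sum_{i=1}^n\big(A_if(i)+B_if'(i)\big)+\sum_{i=1}^J\tfrac12C_if''(i).$$

Suppose that $c=\sum_{i=1}^nw_i\,\mathrm{ev}(i+\xi_i)$, with the $w_i$ and $\xi_i$ bounded. Taylor's formula gives

$$A_i=w_i+O(E),\qquad B_i=w_i\xi_i+O(E),\qquad C_i=w_i\xi_i^2+O(E), \tag{16}$$

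where $E=\sum_{i\le J}|\xi_i|^3+\sum_{i>J}\xi_i^2$. For small $\eta>0$, define

$$\Psi c=\bigg(A_1;\ \Big(\frac{B_i}{\eta^2},\frac{C_i}{\eta^4}\Big)_{1\le i\le J};\ \Big(\frac{B_i}{\eta^3}\Big)_{J<i\le n};\ \Big(\frac{A_i-A_1}\eta\Big)_{2\le i\le n}\bigg).$$

This list has $2n+J=k$ entries. Implied constants below may depend on $k$, $Y$ and $R_0$, but not on $\eta$.

For (a), take $w_1=1$, and $\xi_i=\eta^2u_i$ for $i\le J$. Choose the other parameters so that the numbers $\xi_i/\eta^3$ for $i>J$, followed by the numbers $(w_i-1)/\eta$ for $i\ge2$, are the remaining coordinates of $y$. Then $E=O(\eta^6)$, and (16) gives $\Psi c=(1,y)+O(\eta)$.

For (b), the hypothesis implies $c=c^0+O(\eta)$, where $c^0=\sum_{i=1}^n\mathrm{ev}(i)$. The matrix $\big(c^0(t^{l+l'})\big)_{0\le l,l'<n}$ is positive definite. Near $c^0$, the first $n$ recurrence equations therefore determine the polynomial $\chi$ as a continuous function of $c$.

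At $c^0$ this polynomial is $\prod_i(t-i)$. So for small $\eta$ it has distinct real roots, and Remark 4.1(a) gives $c=\sum_iw_i\,\mathrm{ev}(i+\xi_i)$. Here $\xi_i\to0$ and $w_i\to1$ as $\eta\to0$, uniformly in $c$.

We now use (16) twice. All $B_i$ are $O(\eta^2)$, and $E=O(\|\xi\|^2)$. Hence $\|\xi\|=O(\eta^2)$ and $E=O(\eta^4)$. For $i>J$ we have $B_i=O(\eta^3)$, so $\xi_i=O(\eta^3)$. Therefore $E=O(\eta^6)$.

Since $A_1=1$, we conclude that $B_1=\xi_1+O(\eta^6)$ and $C_1=\xi_1^2+O(\eta^6)$. Thus

$$z_1-u_1^2=(C_1-B_1^2)/\eta^4=O(\eta^2).$$

Both assertions follow by taking $\eta$ small enough. ∎

*Proof of the lower bound in Theorem 2.* Suppose first that $k\le3n$. Given $m$, apply Lemma 5.1. Then apply Lemma 5.2 with $Y=\{y^a\}$, a bound $R_0$ for $\Omega$, and a small $\tau\le\tau_0$.

Write $\Psi c=(y_0,y)$. An affine function of $y$ becomes a linear form in $c$ when its constant term is multiplied by $y_0$. Let $G$ be uniform on the form $y_0$ and the forms obtained in this way from the inequalities defining $\Omega$. Let $\mu_{i,b}$ be the point mass at the form obtained from $D_{i,b}-1/2$.

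These measures are a $(d,m,1/(8dm),1)$-trap for $(\mathcal F_n,\mathcal F_n)$. Property (T1) follows from part (a) of the two lemmas when $\tau$ is small, since only finitely many strict inequalities are involved. For (T2), suppose that $c\in V_n$ has $G[\phi_c]<1/(8dm)$. Then $c$ violates no guard, so after a positive rescaling $\Psi c=(1,y)$ with $y\in\Omega$. Part (b) of the two lemmas gives a violated probe for every $i$.

Take $m=\lfloor1/(17d\varepsilon)\rfloor$. Theorem 3 gives

$$s_n(\varepsilon,\delta)\ge\frac{(1-\theta)\,d}\varepsilon\,\ln\frac\theta{68\,d\varepsilon}\qquad(0<\theta\le1/2). \tag{17}$$

If $m=0$, the right side is negative, so (17) still holds. The choice $\theta=1/\ln(1/\varepsilon)$ yields the stated bound.

If $k>3n$, use the trap for length $3n$, with its inputs padded by zeros. It remains a trap, because $n$-recursive vectors can be both truncated and extended to $n$-recursive vectors. ∎

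**Remark 5.3** Let $2n<k\le3n$, so that $n\le d\le3n/2$. If $\varepsilon\le n^{-2}$, then (17) with $\theta=1/2$ gives $n\ln(1/\varepsilon)\le4\varepsilon s_n+O(n)$. Now combine this with (10). For $N=n$, the factor $\gamma$ in Theorem 1 may therefore be omitted whenever $k\ge3n$ or $\varepsilon\le n^{-2}$, at the cost of a smaller absolute constant. □

## 6 Upper Bounds

The classes considered here are semialgebraic, so the events below are measurable. Given a target $\phi$ and inputs $x_1,\dots,x_S$, the *error set* of $h$ is $\{j\mid h(x_j)\ne\phi(x_j)\}$. We use the standard double sampling argument in the following form.

**Lemma 6.1** Suppose that, on any $s+s'$ inputs, the members of $\mathcal H$ have at most $\Pi(\ell)$ distinct error sets of size $\ell$, and at most $\Pi$ error sets in all. Put $\ell_0=\lfloor\varepsilon s'\rfloor$ and $\rho=s/(s+s')$. The probability that some $h\in\mathcal H$ of error greater than $\varepsilon$ is consistent with $s$ random samples is at most

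$$2\min\Big\{\Pi\,e^{-\rho\ell_0},\ \sum_{\ell\ge\ell_0}\Pi(\ell)\,e^{-\rho\ell}\Big\}.$$

*Proof.* A binomial variable reaches the integer part of its mean with probability at least $1/2$. So if such an $h$ exists, then with probability at least $1/2$ it errs on at least $\ell_0$ of $s'$ further inputs. Under a random permutation of all the inputs, a given set of $\ell$ of them avoids the first $s$ places with probability at most $(1-\rho)^\ell\le e^{-\rho\ell}$. Sum over the error sets. ∎

**Fact 6.2** ([14]) Let $S\ge v$ nonzero real polynomials in $v$ variables have degree at most $D$, where $D\ge1$. The set on which none of them vanishes has at most $(4eDS/v)^v$ connected components. □

**Fact 6.3** ([5]) Fix $v\ge2$. Given $S$ points in general position in $\mathbb R^v$ and $\ell\ge1$, open halfspaces cut off $O\big(S^{\lfloor v/2\rfloor}\ell^{\lceil v/2\rceil}\big)$ subsets of size at most $\ell$. □

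**Lemma 6.4** Let $k>2n$, and let inputs $x_1,\dots,x_S$ be given.

(a) $\mathcal F_n$ induces at most $(ek/n)^n\big(4e(S+2n)/n\big)^{2n}$ dichotomies on them.

(b) For fixed $k$, it induces $O(S^{2n-1})$ dichotomies.

(c) For fixed $k$, any target and any $\ell\ge1$, the class $\mathcal F_k$ has $O\big(S^{\lfloor(k-1)/2\rfloor}\ell^k\big)$ error sets of size $\ell$.

*Proof.* (a) Parametrize $V_n$ by $c_1,\dots,c_n,r_1,\dots,r_n$, and choose one parameter vector as a witness for each dichotomy. Let $R$ exceed the absolute values of all their coordinates. Let $\tau>0$ be smaller than every positive value $\langle c,x_j\rangle$ at a witness. At each witness, the numbers $\langle c,x_j\rangle-\tau$ are then nonzero, and their signs give its dichotomy.

By induction on $j$, the weight $c_j$ is linear in $c_1,\dots,c_n$, with coefficients of weighted degree less than $j$ when $r_i$ has weight $i$. Let $T_i$ be the Chebyshev polynomial of degree $i$, and substitute

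$$c_i=R\,T_k(X_i),\qquad r_i=R\,T_i(Z_i)\qquad(i\in[n]).$$

The functions $\langle c,x_j\rangle-\tau$ become polynomials of degree at most $2k$ in $2n$ variables. Adjoin the $2n$ polynomials $T_k'(X_i)$ and $T_i'(Z_i)$.

The polynomial $T_i$ takes each value in $(-1,1)$ at $i$ distinct real points, none of them critical. So each witness has $k^nn!$ preimages, and none of our polynomials vanishes at them. Preimages of different witnesses lie in different components, because their signs differ. Two preimages of the same witness also lie in different components, by Rolle's theorem.

By Fact 6.2, the number of witnesses is at most $\big(4ek(S+2n)/n\big)^{2n}/(k^nn!)$. Now use $n!\ge(n/e)^n$.

(b) A nonzero $c\in V_n$ can be scaled by a positive number so that one of $c_1,\dots,c_n$ equals $\pm1$. In each of these $2n$ cases, subtract $\tau$ as above, and apply Fact 6.2 in the remaining $2n-1$ parameters.

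(c) Choose a witness $c$ for each error set of size $\ell$. Apart from $c=0$, positive scaling sorts the witnesses into $2k$ groups, in each of which a fixed coordinate has a fixed value $\pm1$.

Consider one group. Shifting that coordinate of every input lowers all inner products by a small $\tau$. The inner products are then nonzero, and the dichotomies are unchanged. We may next perturb the inputs into general position.

Fix a witness $c^0$ in the group. The points $p_j=x_j/\langle c^0,x_j\rangle$ lie in an affine space of dimension $k-1$. Any other witness $c$ in the group disagrees with $c^0$ exactly on $\{j\mid\langle c,p_j\rangle<0\}$. This set has at most $2\ell$ elements, and it determines the error set of $c$. Fact 6.3 gives the bound. ∎

*Proof of the upper bound in Theorem 1.* Let the identifier return any consistent member of $\mathcal F_n\subseteq\mathcal F_N$. Take $s'=s\ge n$ in Lemma 6.1. By Lemma 6.4(a), the logarithm of the failure probability is at most

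$$2+n\ln\frac{ek}n+2n\ln\frac{16es}n-\frac{\varepsilon s}2 .$$

The inequality $\ln x\le x-1$ gives $2n\ln(16es/n)\le\varepsilon s/4+2n\ln(128/\varepsilon)$. So the failure probability is less than $\delta$ once

$$\frac{\varepsilon s}4>2+n\ln\frac{ek}n+2n\ln\frac{128}\varepsilon+\ln\frac1\delta .$$

This is a bound of the required order. ∎

*Proof of the upper bounds in Theorem 2.* Take either $\mathcal H=\mathcal F_n$ and $d=d_+$, or $\mathcal H=\mathcal F_k$ and $d=\lfloor(k-1)/2\rfloor$. In both cases, Lemma 6.4 gives $\Pi(\ell)=O\big((s+s')^d\ell^k\big)$. Put $\Lambda=\ln(1/\varepsilon)$, and choose

$$s=\Big\lceil\frac{d\Lambda+(2d+2k+2)\ln\Lambda}\varepsilon\Big\rceil,\qquad s'=\lceil s\Lambda\rceil .$$

In the notation of Lemma 6.1, we have $\rho=\Theta(1/\Lambda)$ and $\ell_0=\Theta(\Lambda^2)$. Moreover,

$$\rho\ell_0\ge\varepsilon s(1-\rho)-1=\varepsilon s-O(1).$$

Since $(\ell_0+j)^k\le\ell_0^ke^{jk/\ell_0}$, summing a geometric series gives

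$$\sum_{\ell\ge\ell_0}\ell^ke^{-\rho\ell}=O\big(\Lambda^{2k+1}e^{-\varepsilon s}\big).$$

Also $(s+s')^d=O(\Lambda^{2d}\varepsilon^{-d})$. The probability that any consistent member of $\mathcal H$ has error greater than $\varepsilon$ is therefore $O(1/\Lambda)$. This is less than $\delta$ for small $\varepsilon$. ∎

## A Appendix: Identifiers of Order at Least $k/2$

Call a pair $(P,c)$ *tie-free* if $P\{x\mid\langle c,x\rangle=0\}=0$. The pairs produced by our traps are tie-free, since all their labels are $+1$. So for fixed $n\le N<k/2$ and $\delta\le 1/2$, identifiers of order $N$ need $\Omega(\frac1\varepsilon\ln\frac1\varepsilon)$ samples even on tie-free pairs. We show that on such pairs the logarithm disappears when $N\ge k/2$.

A *stable compression scheme of size $\ell$* selects at most $\ell$ examples from each sample labeled by a target. From these examples alone, it reconstructs a hypothesis that is correct on the whole sample. In addition, deleting unselected examples must leave the selection unchanged.

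**Fact A.1** ([4]) A stable compression scheme of size $\ell$ attains error $\varepsilon$ with confidence $1-\delta$ from $O\big((\ell+\ln(1/\delta))/\varepsilon\big)$ samples. □

**Lemma A.2** Let $k/2\le N\le k$. Some identifier of order $N$ attains error $\varepsilon$ with confidence $1-\delta$ from $O\big((k+\ln(1/\delta))/\varepsilon\big)$ samples, for every tie-free pair $(P,c)$ with $c\in\mathbb R^k$.

*Proof.* We adapt the treatment of the support vector machine in [4]. A vector of length $2N$ is $N$-recursive whenever its leading $N\times N$ Hankel matrix is nonsingular. By truncation, $V_N$ is dense in $\mathbb R^k$. Fix a sequence in $V_N$ that is dense in $\mathbb R^k$.

Given a sample with inputs $x_j$ and labels $b_j$, let $\hat c$ be the vector of least Euclidean norm with $b_j\langle\hat c,x_j\rangle\ge1$ for all $j$. It exists whenever no input lies on the target hyperplane. Put $R=\max_j\|x_j\|_2$. The identifier returns the perceptron of the first member of the fixed sequence within distance $1/(2R)$ of $\hat c$. This hypothesis is correct on the sample.

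By the optimality conditions for $\hat c$ and Carathéodory's theorem for cones, at most $k$ of the constraints already determine $\hat c$. One further example determines $R$. Among the subsets of at most $k+1$ examples that yield the same pair $(\hat c,R)$, select the first in a fixed lexicographic order.

Deleting unselected examples changes neither the pair $(\hat c,R)$ nor this selection. Fact A.1, applied on the complement of the target hyperplane, gives the result. ∎
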